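# Bounded-Degree Subset Tours in Directed Graphs with Constant Additive Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the directed form of the Bounded-Degree Subset TSP of Friggstad and Mousavi. Given a digraph, a set $X$ of terminals and a bound $b_v$ for each vertex, we want a closed walk through all terminals that visits each $v$ at most $b_v$ times. Deciding whether one exists is NP-hard even for two terminals. We give a deterministic polynomial-time algorithm that either correctly reports that there is none, or finds a closed walk through all terminals with at most $b_v+C$ visits to each $v$. Here $C$ is an absolute constant.

This follows from a general rounding theorem. Every fractional circulation can be made integral, with additive error at most $C$ at each vertex and each arc, so that any two vertices of fractional connectivity at least 1 stay in the same component.

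Our proofs use the polynomial-time strong thin tree theorem, from a 2026 preprint, as a black box. Applied in the standard way, that theorem gives $O(b_v)$ visits, and only when every vertex is a terminal. Our guarantees extend to the bottleneck objective and to costs on visits to terminals. We prove no guarantee for general arc costs.

## 1 Introduction

Suppose a heavy truck must serve some addresses in a town of one-way streets, and each junction tolerates only a limited number of passages. With two-way streets, the truck can reach a missed address by a detour and retrace its steps. With one-way streets, the way back may lead through junctions that are already full. We show that the limits can still be met up to an additive constant.

An instance of **Bounded-Degree Subset ATSP** (BDSATSP) consists of a digraph $G=(V,E)$, terminals $X\subseteq V$ with $|X|\ge2$, and integers $b_v\ge0$. Vertices outside $X$ are *Steiner nodes*. A *tour* is a closed walk containing every terminal. It is *feasible* if it visits each $v$ at most $b_v$ times. Feasibility is NP-hard already for $|X|=2$ and $b\equiv1$ [7], so some violation must be allowed.

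Friggstad and Mousavi [9] introduced the undirected problem and obtained constant cost ratios with additive violation. Their main obstacle was Steiner nodes of small fractional degree. Lee, Kwak and An [11] improved several of these guarantees. Both papers build a tree and then correct parities, a step that is unavailable in digraphs.

For digraphs with $X=V$, the method of An, Kleinberg and Shmoys [1] gives $O(b_v\log n/\log\log n)$ visits, using the thin trees of [3]. Thinner trees [2] improve this factor, and the strong thin tree theorem [14, 15] makes it constant. The loss remains multiplicative, because a multiple of the LP solution is needed to complete the tree to a tour. Moreover, a thin spanning tree is of no direct use when there are Steiner nodes of small fractional degree.

Christalla and Traub [6] adapt the constant-factor ATSP algorithms [17, 19] to preserve the degrees of designated depots, but not those of the other vertices. Additive guarantees are known for spanning arborescences [4]. We know of no such guarantee in the literature for directed tours, even for $X=V$.

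### 1.1 Our Results and Techniques

For a vector $x$ on the arcs, write $x(v):=x(\delta^+(v))$. For a circulation $x$, let
$$\lambda_x(u,v):=\min\{x(\delta^+(U)):u\in U,\ v\notin U\}.$$
All our algorithms are deterministic and output walks as arc multiplicities. All the results below rely on the thin tree theorem of [14, 15], stated as Theorem 5.

▶ **Theorem 1 (Rounding).** There are an absolute constant $C$ and a polynomial-time algorithm with the following guarantee. Given a rational circulation $x$ and a vertex $r$, it finds an integral circulation $F$ on the support of $x$ such that

1. $\lfloor x(v)\rfloor\le F(v)\le x(v)+C$ for every vertex $v$, and $F(r)\le\lceil x(r)\rceil$;
2. $\lfloor x_e\rfloor\le F_e\le x_e+C$ for every arc $e$;
3. any two vertices with $\lambda_x(u,v)\ge1$ lie in the same component of $F$.

▶ **Theorem 2 (BDSATSP).** In polynomial time, one can either correctly report that there is no feasible tour, or find a tour that visits each vertex $v$ at most $b_v+C$ times.

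▶ **Theorem 3.** The same guarantee holds if, instead of a tour, we ask for

(a) exactly $k\ge1$ walks from $s$ to $t$ that together contain $X$, with $k$ part of the input; or

(b) a family of closed walks such that each pair in a given list of vertex pairs lies on a common walk.

▶ **Corollary 4.** On a feasible instance, the tour of Theorem 2 can be required to satisfy either one of the following.

(a) Given arc lengths, its longest arc is no longer than the longest arc of any feasible tour.

(b) Given a cost $c_v\ge0$ per visit, with $c_v=0$ on Steiner nodes, its cost is at most $1+C$ times that of any feasible tour.

The proof starts by breaking the digraph into nested strongly connected sets $S_v$, each with a distinguished vertex $v$. For connectivity, it is enough that the component of $v$ gets out of $S_v$. After adding a circulation of constant load, we obtain fractional escape paths, called *ears*, for all sets of large throughput at once (Lemma 7).

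Flow rounding could now choose one ear per set. However, the ears of many nested sets might pile up on one vertex. We therefore first choose a few candidate ears per set, in such a way that *every subset* of the candidates can be balanced (Lemma 8). We are then free to discard the candidates that would pile up. Thin trees are used only in this step. They lose a constant factor, but we incur that factor in a residual network and cancel it by scaling down. Sets of small throughput are contracted and handled recursively.

Several ingredients come from elsewhere. The nested sets form Tarjan's loop nesting forest [18]. Forcing an exit by an auxiliary vertex follows Svensson [16]. Contracting the sets missed by earlier paths resembles the reduction to vertebrate pairs in [19]. Splitting off Steiner nodes of small degree is used in [9].

## 2 Preliminaries

Digraphs may have parallel arcs, and loops are always deleted. Vectors on arcs are nonnegative and rational. A circulation $x$ satisfies $x(\delta^+(U))=x(\delta^-(U))$ for all $U$. Its *components* are those of its support. They are strongly connected, and Eulerian if $x$ is integral. Paths are simple. The *load* of walks $P$ with masses $\mu_P$ is $\sum_P\mu_P\chi^P$, where $\chi^P$ counts the uses of each arc.

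For $d\in\mathbb Q^V$, a *$d$-flow* is a vector $f$ with net outflow $f(\delta^+(v))-f(\delta^-(v))=d(v)$ at every $v$. By max-flow min-cut, a $d$-flow $f\le h$ exists exactly when $d(V)=0$ and $d(U)\le h(\delta^+(U))$ for all $U$.

To *split* a vertex $v$, replace it by an arc $[v]=(v^-,v^+)$, with the old arcs entering $v^-$ and leaving $v^+$. By flow integrality in the split graph, every circulation has a *rounding*. This is an integral circulation in which each $x_e$ and each $x(v)$ is rounded up or down.

We use two results on undirected graphs.

▶ **Theorem 5 (Strong thin trees [14, 15]).** There are an absolute constant $\alpha$ and a deterministic polynomial-time algorithm with the following guarantee. Given a multigraph with positive rational weights $\omega$ in which every cut has weight at least 1, it finds a spanning tree with at most $\alpha\,\omega(\delta(U))$ edges in every cut $\delta(U)$.

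The theorem in [15] is stated for $k$-edge-connected multigraphs with multiplicities in binary. Clearing denominators gives this form. We take $\alpha$ to be an integer.

▶ **Theorem 6 (Splitting off; Mader [13], Frank [8]).** Given a weighted graph and a vertex set $Z$, one can compute in polynomial time a weighted graph on $Z$ with the same minimum cut value between any two vertices of $Z$. For every $U$, the cut $U\cap Z$ of the new graph weighs no more than the cut $U$ of the old one.

**Closures.** Let $x$ be a circulation on $G$, let $G[S]$ be strongly connected with $|S|\ge2$, and let $r\in S$. Restrict $x$ to $G[S]$ and add the following flows inside $G[S]$:

- for each $e\in\delta^+(S)$, send $x_e$ along a path from the tail of $e$ to $r$ (along a cycle through $r$ if the tail is $r$);
- for each $e\in\delta^-(S)$, send $x_e$ along a path from $r$ to the head of $e$.

The result $x^S$ is a circulation on $G[S]$, the *closure of $x$ at $r$*. On every arc and every vertex of $G[S]$, it exceeds $x$ by an amount between $0$ and $2x(\delta^+(S))$. Also,
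$$x^S(\delta^+(U))\ge x(\delta^+(U))\qquad\text{for all }U\subseteq S\setminus\{r\},\tag{1}$$
where the left cut is taken in $G[S]$ and the right cut in $G$.

## 3 Hierarchies and Ears (A Warm-Up)

Suppose first that $r$ lies on every cycle. Then any rounding of $x$ satisfies Theorem 1: every vertex with $x(v)\ge1$ is visited, and every component with an arc contains $r$. For the general case, we organize the cycles that avoid a given set $B$ of *roots*.

A *hierarchy* for $(G,B)$ consists of sets $S_v\ni v$, one for each $v\notin B$, and a forest $T$ of out-trees in $G-B$, such that:

- the sets are laminar, the maximal ones are the strong components of $G-B$, and the children of $S_v$ are the strong components of $G[S_v\setminus\{v\}]$;
- $T[S_v]$ is an out-tree rooted at $v$ that spans $S_v$.

To construct one, let $T$ be a depth-first search forest of $G-B$. Let $S_v$ be the strong component of $v$ in the subgraph induced by $v$ and the vertices discovered after it. Every $u\in S_v$ is reachable from $v$ through such vertices, so it is a descendant of $v$. The tree path from $v$ to $u$ then lies in $S_v$ as well.

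Let $Q$ be a strongly connected set that avoids $B$, and let $S_v$ be the smallest member of the hierarchy containing $Q$. Then $v\in Q$, since otherwise $Q$ would lie in a child. We call $v$ the *header* of $Q$.

Given a circulation $x$ and an integer $K\ge1$, call $v\notin B$ *wide* if $x(\delta^+(S_v))\ge K$, and *narrow* otherwise. The hierarchy is *$K$-reduced* if $S_v=\{v\}$ for every narrow $v$. In that case the narrow vertices induce an acyclic graph, because the header of any cycle is wide. To *reduce* a hierarchy, contract the maximal sets $S_v$ with $v$ narrow. This gives a $K$-reduced hierarchy whose narrow vertices are exactly the contracted sets.

An *ear from $v$* is a path in $T$ from $v$ to some $u\in S_v$, followed by an arc from $u$ that leaves $S_v$. The path from $v$ to $u$ is its *stem*.

▶ **Lemma 7.** Given a circulation $x$, a hierarchy and $K$, one can find in polynomial time a circulation $w$ and ears with masses such that

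1. $w(v)\le2K$ for all $v$, and $w(v)=0$ for $v\in B$;
2. the ears have load at most $x+w$, and their stems have load at most $w$;
3. every wide vertex lies on stems of total mass exactly $K$.

**Proof.** We process the sets from parents to children. We maintain $w$ and a vector $\rho\le x$ that records the part of $x$ used so far. Both start at zero.

A *job* at $S_v$ has a mass, a start in $S_v$, and an *exit* $e\in\delta^+(S_v)$. It asks us to send its mass inside $S_v$ from the start to the tail of $e$. Each job is either *bound* or *free*. Maximal sets receive no jobs. The following invariants hold when we reach $S_v$.

- **(I1)** The bound jobs correspond, with equal masses, to the ears created so far whose stems contain $v$. Each starts at $v$, and its exit is the arc by which the ear leaves $S_v$.
- **(I2)** The total mass $m_1$ of bound jobs and the total mass $m_2$ of free jobs are each at most $K$.
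- **(I3)** For $e\in\delta^+(S_v)$, the jobs with exit $e$ have total mass $w_e+\rho_e$.

*Step 1, performed only if $v$ is wide.* Take free jobs of total mass $\min\{m_2,K-m_1\}$, dividing one job if necessary. Replace each by two requests of the same mass: a bound job with the same exit, and an *errand* from the old start to $v$.

Suppose $m_1+m_2<K$. By (I3), $\rho(\delta^+(S_v))\le m_1+m_2$. Hence we can raise $\rho$ on $\delta^+(S_v)$ by $K-m_1-m_2$ in total while keeping $\rho\le x$. For an increase of $\mu$ on $e$, create a bound job with exit $e$ and an errand from the tail of $e$ to $v$, both of mass $\mu$.

For every new bound job, create the corresponding ear from $v$. The bound jobs now have mass exactly $K$. The free jobs and errands together have mass $\max\{m_2,K-m_1\}\le K$. Invariants (I1) and (I3) still hold, and the net demand at each vertex is unchanged.

*Step 2.* Route each job and errand along a path in $G[S_v]$ that meets each child in at most one subpath. For a bound job, use the path in $T$, which enters each child at its header. For the others, take a path with the children contracted and expand it. Add the mass to $w$ on every arc of the path that is not inside a child.

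For each subpath inside a child, hand that child a job of the same mass. It starts where the subpath starts. Its exit is the next arc of the path, or the old exit if the path ends there. (An errand ends at $v$, so it never ends in a child.) The new job is bound if it comes from a bound job, and free otherwise.

Each child inherits (I1). It inherits (I2) because each job or errand hands it at most one job. For (I3), consider an arc leaving the child. If the arc also leaves $S_v$, all jobs with this exit were handed to the child. Otherwise $\rho_e=0$, and $w_e$ was just set to the mass of the paths using $e$. Processing sets disjoint from the child does not affect these invariants.

By induction from the bottom, the final $w$ inside $S_v$ has exactly the net outflows requested by the jobs that $S_v$ received. So $w$ is a circulation, and it avoids $B$. Each job or errand at $S_v$ contributes to $w(v)$ at most once: either its path leaves $v$, or its exit has tail $v$. This proves part 1. Part 3 follows from (I1) and Step 1.

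For part 2, consider the ears that use an arc $e$ with tail $v$. They are bound jobs at $S_v$ after Step 1. If $e$ leaves $S_v$, their mass is at most $w_e+\rho_e$ by (I3). Otherwise Step 2 adds their mass to $w_e$. If $e$ lies on a stem, the mass of that stem is added to $w_e$ at the smallest set containing both ends of $e$.

Finally, the number of free jobs and errands grows by at most $|E|+1$ per level, and each new bound job comes with an errand. So the number of jobs is polynomial. ◀

## 4 Bounded-Degree Subset ATSP

We first round a reduced hierarchy and then recurse into the contracted sets. The main tool is a selection lemma, proved in Appendix A.

A *star* is a collection of paths from a common *centre*, with masses summing to 1. Suppose star $i$ has centre $t_i$, and we pick one of its paths, ending at $z_i$. For a set $J$ of stars, put
$$d_J:=\sum_{i\in J}(\mathbf 1_{z_i}-\mathbf 1_{t_i}).$$
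A $d_J$-flow completes the paths picked from $J$ to a circulation.

▶ **Lemma 8 (Selection).** There is an absolute integer $\gamma$ with the following property. Given a circulation $y$ and stars of total load at most $y$, one can pick one path from each star in polynomial time so that, for every set $J$ of stars, there is a $d_J$-flow $f\le\gamma\lceil y\rceil$.

The lemma does not bound the load of the picked paths themselves. We control that load through the choice of $J$. For the rest of this section, let $K:=2\gamma+2$.

▶ **Lemma 9.** Given a circulation $x$ and a $K$-reduced hierarchy for $(G,B)$, one can find in polynomial time an integral circulation $F$ on $G$ such that

1. $\lfloor x(v)\rfloor\le F(v)\le x(v)+6K$ for all $v$, and $F(v)\le\lceil x(v)\rceil$ for $v\in B$;
2. every component of $F$ with an arc meets $B$.

**Proof.** Apply Lemma 7. Call a wide vertex a *leader* unless it is entered by an arc $e\in T$ with $w_e\ge1$. Stems that enter a leader have total mass less than 1. So the ears from each leader have mass more than $K-1=2\gamma+1$.

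*Two bundles per leader.* A leader $u$ is a *successor* of $v$ if $v$ is the nearest leader strictly above $u$ in $T$. Any stem contains at most one successor of $v$. Group the ears from $v$ by the successor on their stem; each group has mass less than 1. Divide the ears with no successor on their stem into further groups of mass at most 1.

Collect groups until their mass reaches $\gamma$. The remaining groups have mass more than $\gamma$. Trim both collections to mass exactly $\gamma$. This gives two *bundles* of ears from $v$, and no successor of $v$ lies on stems of both. Divide each bundle into $\gamma$ identical stars.

*The residual network.* Split all vertices, so that an ear from $v$ to $z$ becomes a path from $v^+$ to $z^-$. Let $q$ be the load of all bundles, and let $g:=x+w-q$. Put $\ell_{[v]}:=\lfloor x(v)\rfloor$, and $\ell_e:=0$ on the other arcs. An ear uses $[v]$ only if its stem enters $v$, so $q_{[v]}\le w(v)$. Together with Lemma 7, this gives $g\ge\ell$.

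Let $F^0$ be a rounding of $x$. Add a reverse arc $\bar e$ for each arc $e$, and define
$$y_e:=q_e+\max\{g_e-F^0_e,0\},\qquad y_{\bar e}:=\max\{F^0_e-g_e,0\}.$$
Since $y_e-y_{\bar e}=x_e+w_e-F^0_e$, the vector $y$ is a circulation. It dominates $q$, and
$$\lceil y_{\bar e}\rceil\le F^0_e-\ell_e,\qquad y_{[v]}=\max\{q_{[v]},\ x(v)+w(v)-F^0(v)\}\le2K+1.\tag{2}$$
Apply Lemma 8 to $y$ and our stars. It picks $\gamma$ ears from each bundle, counted with multiplicity.

*Avoiding pile-ups.* Go through the leaders from the top of $T$ down. At each leader we *keep* the picks of one bundle. We maintain that every leader lies on the stems of at most $2\gamma$ kept ears from leaders above it.

Consider these at most $2\gamma$ stems through $v$. At most one successor of $v$ lies on more than $\gamma$ of them. If there is one, keep a bundle whose stems avoid it; otherwise keep either bundle. The invariant then holds at every successor.

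Every kept stem through a given vertex passes through the nearest leader at or above that vertex. Hence each vertex lies on at most $3\gamma$ kept stems.

*Scaling down and rounding.* Let $J$ be the set of stars of the kept bundles, and compute a $d_J$-flow $f\le\gamma\lceil y\rceil$. On the split graph, put
$$g'_e:=F^0_e+(f_e-f_{\bar e})/\gamma .$$
This is a $(d_J/\gamma)$-flow, and $\ell\le g'\le F^0+\lceil y\rceil$ by (2).

For each leader $v$, add a vertex $a_v$ and an arc $(v^+,a_v)$ of value 1. For each kept ear from $v$ to $z$, add an arc $(a_v,z^-)$ of value $1/\gamma$. Together with $g'$, these arcs form a circulation. Take a rounding of it, which preserves the integer bounds on $g'$. The rounding sends exactly one unit through each $a_v$, and we replace that unit by the corresponding ear. Undo the splitting, add a rounding of $w$, and call the result $F$.

For every $v$,
$$\lfloor x(v)\rfloor\le F(v)\le F^0(v)+(2K+1)+3\gamma+2K\le x(v)+6K.$$
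A root $v$ lies on no stem and has $w(v)=0$. So $F(v)\le F^0(v)+\lceil y_{[v]}\rceil\le\lceil x(v)\rceil$.

Suppose a component $Q$ of $F$ has an arc and avoids $B$. Its header $v$ has $|S_v|\ge2$, so $v$ is wide. If $v$ is a leader, then $F$ contains an ear from $v$, which leaves $S_v$. Otherwise the rounding of $w$ contains the arc of $T$ entering $v$, whose tail is outside $S_v$. Both cases contradict $Q\subseteq S_v$. ◀

We can now state the full procedure.

**Algorithm 1** $\mathrm{Round}(S,B)$

*Input:* A strongly connected set $S$ with $|S|\ge2$ and $x(\delta^+(S))<K$, and a nonempty $B\subseteq S$.

*Effect:* Adds an integral circulation on $G[S]$ to $F$.

(a) Let $x^S$ be the closure of $x$ at a vertex of $B$. Build a hierarchy for $(G[S],B)$ and reduce it with respect to $x^S$ and $K$.

(b) Apply Lemma 9 in the contracted graph to obtain $F^S$. Add its arcs to $F$.

(c) For each contracted set $S'$ with $|S'|\ge2$, do the following.

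- Choose $r'\in S'$.
- For each copy of an arc of $F^S$ entering $S'$, add to $F$ a path in $G[S']$ from its head to $r'$. For each copy leaving $S'$, add a path in $G[S']$ from $r'$ to its tail.
- Let $B'$ consist of $r'$ and the vertices on these paths. Call $\mathrm{Round}(S',B')$.

**Proof of Theorem 1.** Subdividing every arc preserves $\lambda_x$ on the original vertices and turns part 2 into a case of part 1. We treat each component of $x$ separately, choosing an arbitrary root in those that do not contain $r$. So assume that $G$ is the support of $x$, is strongly connected, and has an arc. Start with $F=0$ and call $\mathrm{Round}(V,\{r\})$.

By (1), each contracted set satisfies $x(\delta^+(S'))<K$, so all calls are legal. The sets of the calls are distinct and laminar, so there are at most $|V|$ calls. In each call, $F^S$ together with the paths of step (c) is a circulation.

*Degrees.* Fix $v$, and consider the deepest call $\mathrm{Round}(S,B)$ with $v\in S$. In this call $v$ is not merged with any other vertex. Since $x(v)\le x^S(v)\le x(v)+2K$, the call contributes between $\lfloor x(v)\rfloor$ and $x(v)+8K$ to $F(v)$.

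If a higher call adds an arc leaving $v$, then $v$ becomes a root in the next call, which is therefore the deepest one. Thus only the parent call can contribute further. Its circulation enters $S$ at most $7K$ times, so it adds at most $14K$ paths in $S$. Each path, together with the arc for which it was added, leaves $v$ at most once. Part 1 follows with $C=22K$. The bound at $r$ holds because $r$ is a root of the first call.

*Connectivity.* In a call, consider a non-root vertex of the contracted graph that $F^S$ does not visit. Call the corresponding set $U\subseteq S$ *skipped*. By the lower bound in Lemma 9 and by (1), $x(\delta^+(U))<1$.

The roots of any call lie in one component of $F$, because the paths of step (c) join them. We claim that every vertex of $S$ lies either in that component or in a set skipped by this call or a call below it. Indeed, all arcs of $F^S$ at a contracted set are joined through its vertex $r'$. So by part 2 of Lemma 9, every visited vertex, and the set $B'$ of every visited contracted set, lies in the component of $B$. The claim follows by induction from the bottom.

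Now let $\lambda_x(u,v)\ge1$. A skipped set contains both $u$ and $v$ or neither. Let $S$ be the smallest skipped set containing them, or $V$ if there is none. There is a call for $S$, and no set skipped at or below that call contains $u$ or $v$. By the claim, $u$ and $v$ lie in the same component. ◀

The remaining results use the natural relaxation, which can be solved in polynomial time with minimum-cut separation:
$$\begin{aligned}x(\delta^+(v))=x(\delta^-(v))&\le b_v&&\forall v\in V,\\ x(\delta^+(U))&\ge1&&\forall U:\ \emptyset\ne U\cap X\ne X,\\ x&\ge0.\end{aligned}\tag{BDSATSP-LP}$$

**Proof of Theorem 2.** If the LP is infeasible, there is no feasible tour. Otherwise apply Theorem 1 to a solution, and return the component of $F$ that contains $X$. ◀

**Proof of Theorem 3.** For (a), add a new terminal $r$ with arcs $(t,r)$ and $(r,s)$, and require $x(r)=k$. Theorem 1 gives $F(r)=k$. Cutting an Euler tour of the component of $r$ at its visits to $r$ gives the $k$ walks. For (b), impose the cut constraint on exactly the sets that separate a listed pair, and return the components of $F$. ◀

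**Proof of Corollary 4.** For (a), find the smallest threshold for which the LP is feasible on the arcs of at most that length, and round there. For (b), minimize $\sum_vc_vx(v)$ over the LP. Every terminal has $x(v)\ge1$, and hence $F(v)\le(1+C)x(v)$. ◀

## 5 Conclusion

Visit bounds on directed subset tours can be met up to an additive constant, as they can in undirected graphs. We do not obtain the cost half of the bi-criteria guarantees in [9]. Lemma 7 may put a constant amount of flow on an expensive arc of tiny LP value. We leave open whether additive violation is compatible with a constant ratio for arbitrary arc costs.

Our constant $C$ is a fixed polynomial in the thin tree constant, and we have not tried to optimize it. By [7], $C=0$ is impossible in Theorem 2 unless P = NP. It would be interesting to know whether $C=1$ can be achieved in polynomial time, and whether Lemma 8 has a proof without thin trees.

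## A Proof of Lemma 8

We need the following decomposition, proved in Appendix B. It is related to the reduction of gammoids to partition matroids [5, 12], but it also keeps track of where each class sends its flow.

▶ **Lemma 10.** Let $g$ be a flow whose support, with directions ignored, is a forest. In polynomial time, $g$ can be decomposed into paths from vertices of positive net outflow to vertices of negative net outflow, and the paths can be partitioned into *buckets*, such that

1. the paths of each bucket have a common vertex;
2. each arc is used by at most three buckets.

We first handle a reduced hierarchy. Here stars may consist of walks, since contraction turns paths into walks.

▶ **Lemma 11.** There is an absolute integer $\gamma_0$ with the following property. Suppose we are given a circulation $y$ on a digraph $N$, a 1-reduced hierarchy for $(N,\{r\})$, and stars of total load at most $y$, none centred at a narrow vertex. In polynomial time, one can pick a walk from each star and find a vector $h$ such that

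1. for every set $J$ of stars, there is a $d_J$-flow $f\le h$;
2. $h_e\le\gamma_0(y_e+1)$ for every arc $e$;
3. $h(\delta^+(v))+h(\delta^-(v))+|\{i:z_i=v\}|\le\gamma_0$ for every narrow $v$.

**Proof.** *Step 1: a well-connected set $Z$.* Apply Lemma 7 to $y$ with $K=1$, and let $y':=y+w$. Every narrow $v$ has $y'(v)<3$.

Let $q$ be the load of the stars. The net outflow of $y'-q$ at a narrow vertex equals the mass of the walks ending there. By flow decomposition, some flow $g^0\le y'-q$ carries all this mass to non-narrow vertices, using only arcs with narrow tails.

Consider all flows on such arcs that have the same net outflows as $g^0$ and send at most 3 units out of each narrow vertex. Let $g^1$ be an extreme point of this polytope. Call a narrow vertex $v$ *full* if $g^1(v)=3$. Let $Z$ consist of $r$, the wide vertices and the full vertices. Put
$$y'':=2y'-g^0+g^1 .$$
This is a circulation that dominates both $y'$ and $q+g^1$. It satisfies $y''_e\le2y_e+7$ on every arc, and $y''(v)\le9$ for narrow $v$.

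We claim that $y''(\delta^+(U))\ge1$ whenever $U$ separates $Z$. We may assume $r\notin U$. Take $v\in U\cap Z$, and let $Q$ be its strong component in $N[U]$. A cycle that leaves $Q$ must leave $U$ before it returns. So a cycle decomposition of $y''$ gives $y''(\delta^+(U))\ge y''(\delta^+(Q))$.

Let $u$ be the header of $Q$. If $u$ is wide, the ears with $u$ on their stem have mass 1 and leave $S_u\supseteq Q$. Their load is at most $y''$, so $y''(\delta^+(Q))\ge1$. If $u$ is narrow, then $Q=\{v\}$ and $v$ is full, so $y''(\delta^+(Q))\ge3$. This proves the claim.

Ignore directions and give the arcs weights $y''/2$. Theorems 6 and 5 yield a tree $R$ on $Z$ with
$$|\delta_R(U\cap Z)|\le\alpha\,y''(\delta^+(U))\qquad\text{for every }U.\tag{3}$$
The edges of $R$ need not be arcs of $N$.

*Step 2: buckets.* The support of $g^1$ is acyclic. Decompose $g^1$ into paths, and stop each path at its first vertex in $Z$.

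Now split the narrow vertices. Each stopped path starts at some $v^-$. It ends either with an arc into a non-narrow vertex or with the arc $[u]$ of a full vertex. Give each such final arc its own private head. Since $g^1$ is extreme, its support without the arcs $[u]$ of full vertices is a forest. Those arcs are now pendant, so the load of the stopped paths is supported on a forest.

Apply Lemma 10 to this load and return to $N$. A path that meets a narrow vertex $v$ uses $[v]$, so each narrow vertex meets at most three buckets. The paths of a bucket $\beta$ share a narrow vertex $c_\beta$. (If their common vertex is a private head, take the tail of its one entering arc.) Hence the bucket has mass $m_\beta\le3$.

At each narrow vertex, match the star walks ending there with the bucket paths starting there, dividing masses as needed. An *option* is a star walk together with its matched path, which we call its *continuation*. A star walk ending at a non-narrow vertex is an option with an empty continuation. It forms a bucket of its own, with $c_\beta$ equal to its end.

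Every option ends in $Z$. The options of each star have mass 1, and all options together have load at most $q+g^1\le y''$.

*Step 3: one destination per bucket.* We round by powers of two, as is done for unsplittable flows [10]. Let $m'_\beta$ be the largest number $2^j\le m_\beta$ with $j\in\mathbb Z$. Multiply the masses of the options in $\beta$ by $m'_\beta/m_\beta>1/2$, and call the new masses $\mu$.

Root $R$, and consider the buckets with one fixed value of $m'_\beta$. Let each of them send one unit to $Z$, distributed like the ends of its options, and from there along $R$ to the root. By flow integrality, we can assign to each bucket one of these ends, $\sigma(\beta)$, so that the amount assigned to each subtree changes by less than 1. Do this for every value of $m'_\beta$.

For a vertex $u$, let $\varepsilon(u)$ be $\sum_{\sigma(\beta)=u}m'_\beta$ minus the $\mu$-mass of the options ending at $u$. Then $\varepsilon(Z)=0$. On each subtree, the sum of $\varepsilon$ has absolute value at most $\sum_{j\le1}2^j=4$. So $\varepsilon$ can be routed on $R$ with at most 4 units per edge, which gives
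$$|\varepsilon(U)|\le4\,|\delta_R(U\cap Z)|.\tag{4}$$

Fix a path $Q_\beta$ from $c_\beta$ to $\sigma(\beta)$ within bucket $\beta$. *Redirect* each continuation in $\beta$ so that it follows $Q_\beta$ after reaching $c_\beta$. With masses $\mu$, the redirected options have load at most
$$h^1:=y''+\sum_\beta m_\beta\chi^{Q_\beta}.$$

Let $a^+(U)$ be the $\mu$-mass of the redirected options that start in $U$ and end outside it. Define $a^-(U)$ in the same way for the opposite direction. Then $a^+(U)\le h^1(\delta^+(U))$. Comparing with the options before redirection gives
$$a^-(U)-a^+(U)\le\varepsilon(U)+y''(\delta^-(U)).$$
By (3) and (4),
$$a^+(U)+a^-(U)\le(4\alpha+3)\,h^1(\delta^+(U)).\tag{5}$$

*Step 4: the picks.* Build an undirected graph on $Z$, the buckets and the stars, with the following edges:

- the edges of $R$, of weight 1;
- an edge of weight 1 from each bucket $\beta$ to $\sigma(\beta)$;
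- for each option $o$, an edge of weight $2\mu(o)$ between its star and its bucket.

The first two kinds form a tree spanning $Z$ and the buckets. Every star is attached to this tree with total weight at least 1. So all cuts have weight at least 1, and Theorem 5 gives a thin spanning tree. At each star, choose one incident edge of the thin tree, and pick the walk of the corresponding option.

The cut around a bucket has weight $1+2m'_\beta\le5$. So at most $5\alpha$ picks lie in any bucket.

Given a vertex set $U$ of $N$, extend the cut $U\cap Z$ by placing each bucket with its destination and each star with its centre. By (3) and (5), the number of picks whose centre and destination lie on different sides is at most
$$\alpha\bigl(|\delta_R(U\cap Z)|+2a^+(U)+2a^-(U)\bigr)\le\alpha(9\alpha+6)\,h^1(\delta^+(U)).\tag{6}$$

Let $h^2$ be the load of the redirected continuations of the picks, each with mass 1. Put
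$$h:=\alpha(9\alpha+6)\,h^1+h^2.$$
Given $J$, first send one unit from each $z_i$ with $i\in J$ along its redirected continuation. By (6) and max-flow min-cut, these units can then be sent on to the centres within $h-h^2$. This proves part 1.

Each narrow vertex meets at most three buckets. So $h^1-y''$ sends at most 9 units into it and at most 9 out of it. Likewise $h^2$ sends at most $15\alpha$ units each way, and at most $15\alpha$ picked walks end there. Every arc of a continuation has a narrow tail, so the same bounds hold on single arcs. With the bounds on $y''$ from Step 1, parts 2 and 3 follow for some $\gamma_0=O(\alpha^2)$. ◀

**Proof of Lemma 8.** Treating the components of $y$ separately, we may assume that its support $N$ is strongly connected. Let $\tilde y:=2y$ and double all masses, so that each star has mass 2. Put $M:=\gamma_0+3$.

▷ **Claim 12.** Let $N[S]$ be strongly connected with $\tilde y(\delta^+(S))<1$, and let $\pi\in\mathbb Q_{\ge0}^S$ satisfy $\pi(S)\le M$. For each star centred in $S$, one can pick a path inside $S$ so that the following holds. For every set $J$ of these stars, and every $d\in\mathbb Q^S$ with $|d|\le\pi$ and $d(S)=0$, there is a $(d+d_J)$-flow $f$ in $N[S]$ with
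$$f_e\le(\gamma_0+1)(\tilde y_e+2M+3).$$

Taking $S$ to be all vertices and $\pi=0$ gives the lemma with $\gamma=(\gamma_0+1)(2M+5)$.

*Proof of Claim 12.* We use induction on $|S|$. Since $\tilde y(\delta^+(S))<1$, each star centred in $S$ has mass more than 1 on paths inside $S$. In particular, the case $|S|=1$ is trivial.

Choose $r\in S$. Let $\tau$ be the circulation that sends $\pi(v)$ along a path from $v$ to $r$ and along a path back, inside $S$, for every $v\in S$. Let $\hat y$ be the sum of $\tau$ and the closure of $\tilde y$ at $r$. Then $\hat y_e\le\tilde y_e+2M+2$, and by (1),
$$\hat y(\delta^+(U))\ge\tilde y(\delta^+(U))+\pi(U)\qquad\text{for all }U\subseteq S\setminus\{r\}.$$

Build a hierarchy for $(N[S],\{r\})$, and reduce it with respect to $\hat y$ and $K=1$. Every contracted set $S'$ satisfies
$$\tilde y(\delta^+(S'))<1,\qquad\pi(S')<1,\qquad\tau(\delta^+(S'))=\tau(\delta^-(S'))<1.$$

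Call a star *current* if its centre lies in $S$ but in no contracted set. Trim each current star to mass 1 on paths inside $S$. Apply Lemma 11 to these stars and to $\hat y$ in the contracted graph. This gives picks for the current stars and a vector $h$.

For $v$ in a contracted set $S'$, let $\pi'(v)$ be the sum of three terms:

- $\pi(v)$;
- the $(h+\tau)$-weight of the arcs between $v$ and $S\setminus S'$;
- the number of current picks ending at $v$.

By part 3 of Lemma 11, $\pi'(S')\le1+2+\gamma_0=M$. Since $r\notin S'$, we may apply the claim to each pair $(S',\pi')$. This gives the remaining picks.

Now let $J$ and $d$ be given, and let $J_0$ be the set of current stars in $J$. Routing through $r$ gives a $d$-flow bounded by $\tau$. Drop its arcs inside contracted sets, and add the flow that Lemma 11 provides for $J_0$. On every arc not inside a contracted set, the sum is at most
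$$\tau_e+h_e\le(\gamma_0+1)(\tilde y_e+2M+3).$$

In $N[S]$, this sum falls short of the net outflows $d+d_{J_0}$ by a vector $d'$. The vector $d'$ vanishes outside the contracted sets. On each contracted set $S'$, it satisfies $d'(S')=0$ and $|d'|\le\pi'$. By induction, we can route $d'$ inside each $S'$ together with the demands of the stars of $J$ centred there. Every arc receives flow at only one level of the recursion, so the bound holds. ◁

The sets in the recursion are laminar, so there are linearly many calls. Let $D$ be a common denominator of $y$ and the masses. The vectors $\hat y$, $w$, $g^0$, $g^1$, $h$ and $\pi'$, and the bucket masses, remain integer multiples of $1/D$; for $g^1$ this follows from flow integrality. The rescaled masses $\mu$ are not passed to other calls. Hence the procedure runs in polynomial time. ◀

## B Proof of Lemma 10

Attach a new leaf to each vertex of nonzero net outflow, to supply or absorb that amount. Replace each original vertex by a binary in-tree, followed by an arc and a binary out-tree. Now every inner vertex conserves flow and has degree at most 3. A decomposition for this forest gives one for the original forest.

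Root each tree at a leaf. Moving away from the root, we divide the flow on each arc among *labels*. On a given arc, each label is either *open* or *closed*. We maintain that every arc has at most one open label and at most two closed ones. The arc at the root gets a single open label.

Consider an inner vertex whose parent arc $e$ is already labelled. Call a child arc *aligned* if it forms a directed path with $e$. By flow conservation, at least one child arc is aligned. There are three cases.

**Case 1: there is one child arc.** It receives the labels of $e$ unchanged.

**Case 2: there are two aligned child arcs $e_1,e_2$.** Then $g_e=g_{e_1}+g_{e_2}$. Lay the amounts of the labels of $e$ along an interval in the order closed, open, closed, omitting any that are absent. Give the first $g_{e_1}$ units to $e_1$ and the rest to $e_2$. If a label is cut in two, it is closed on both arcs. Because the open label is in the middle, each child arc gets at most two closed labels.

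**Case 3: $e_1$ is aligned and $e_2$ is not.** Then $g_{e_1}=g_e+g_{e_2}$. Give $e_1$ the labels of $e$, and increase the open label by $g_{e_2}$, creating a new open label if there is none. Give $e_2$ only this label, with amount $g_{e_2}$, and make it closed there.

Each label is conserved at every inner vertex, so its flow decomposes into paths between leaves. These paths form one bucket. Each arc is used by at most three buckets.

It remains to find a common vertex for a given label. The arcs on which the label is open form a directed path $P$. The construction is unchanged if all arcs are reversed, so we may assume that $P$ points toward the root. Let $c$ be its first vertex.

A closed label is passed only to aligned arcs. Hence the closed arcs that originate in Case 3 form out-trees leaving $P$. The only other closed arcs arise if the open label is cut at $c$ in Case 2, and they form an in-tree into $c$. So every source of the label is $c$ or lies in that in-tree, and every path of the bucket contains $c$. ◀
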